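# Asymptotically Exact Small-Signal $\mathcal L_2$-gain Analysis for Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex optimization over a triangulation can bound the small-signal $\mathcal L_2$-gain of a nonlinear system, but existing programs do not quantify how far the bound is from the gain. This work gives a semidefinite program that does. For a system with $n$ states, a program of size $O(\eta^{-n}\log^{2n+1}(1/\eta))$ returns a value between the true gain and the gain under relative model errors of size $\eta$. No smooth storage function, dissipation margin, or controllability is assumed, and the dynamics need only be Lipschitz away from the origin. On an invariant region, the bounds converge to the exact gain. The error in the squared gain is $O(\eta)$ under either of two additional conditions. For Lipschitz models, no deterministic method based on evaluating the model improves the exponent $n$.

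## I. INTRODUCTION

The $\mathcal L_2$-gain measures how strongly a system amplifies the energy of its input. For a nonlinear system, it is certified by a storage function that satisfies a Hamilton-Jacobi inequality [5], [6].

Building on the Lyapunov function synthesis of Giesl and Hafstein [4], Lavaei and Bridgeman [2] searched for continuous piecewise affine (CPA) storage functions by nonconvex optimization. Strong, Lavaei, and Bridgeman [1, Theorems 4, 5] made the search convex for $\mathcal C^2$ systems, using linear matrix inequality (LMI) error bounds. Their programs need not approach the gain under refinement. Writing $\alpha=\gamma^2$, their LMIs contain the diagonal blocks $(\frac12-2\alpha)I$ and $\frac12(3-\alpha)I$, which force $\gamma\ge\frac12$ and $\gamma\ge\sqrt3$, respectively.

The closest later work is by Strong and Bridgeman [3]. It adds scaling variables, treats general quadratic supply rates, and proves feasibility for systems that are sufficiently strictly dissipative. Finite-difference approximations of the gain are studied in [7]. Convergence rates for sum-of-squares relaxations of optimal control problems are given in [8], [9], for polynomial data and under regularity assumptions.

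This paper gives a convex program whose conservatism is bounded explicitly in terms of the triangulation (Theorem 3). It is asymptotically exact even with the quadratic and CPA terms alone. With piecewise polynomials of logarithmic degree, the resolution required is nearly proportional to the tolerance, although the optimal storage function may be nonsmooth.

Piecewise polynomial certificates with sign-constrained coefficients appear in [10]. Smoothing a solution of a perturbed inequality is Krylov's method [11]; see also [12]. Two further facts drive the present result. A robust storage function can always be chosen with polynomial bounds (Theorem 2). Also, the Bernstein coefficients of a Gaussian kernel are positive on simplexes only slightly smaller than its width, apart from a negligible tail.

## II. PRELIMINARIES

The Euclidean and spectral norms are written $|\cdot|$, and $\mathbb B_\rho$ is the open ball of radius $\rho$ about the origin. The region $\Omega\subset\mathbb R^n$ is a finite union of $n$-simplexes with the origin in its interior, and $\Omega_s=\{x:\operatorname{dist}(x,\Omega)<s\}$. Inputs take values in $U=[-r,r]^m$, where $0<r<\infty$.

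Positive constants $C,c$ may change between lines. They may depend on the system, $\Omega$, $r$, and the regularity parameter $\kappa$ below. They do not otherwise depend on the triangulation, the degree, $\alpha$, or $\eta$.

### A. Piecewise Polynomial Functions

**Definition 1.** A *triangulation* $\mathcal T$ of $\Omega$ is a finite family of $n$-simplexes with union $\Omega$, any two of which are disjoint or meet in a common face. Its *core* is a chosen union of simplexes that is a neighborhood of the origin, and $\rho$ is the maximum of $|x|$ on the core. A simplex $\sigma$ has diameter $d_\sigma$ and distance $s_\sigma$ from the origin. It is *$\kappa$-regular* if all its altitudes are at least $d_\sigma/\kappa$.

Let $\sigma$ have vertices $x_0,\dots,x_n$ and barycentric coordinates $\lambda_0,\dots,\lambda_n$. For multi-indices $a$ with $|a|=k$, the Bernstein polynomials $\frac{k!}{a!}\lambda^a$ are nonnegative on $\sigma$ and sum to one. Let $I_k\varphi$ be the interpolant of degree $k$ at the nodes $\bar x_a=\sum_j a_jx_j/k$. These interpolants join continuously across a triangulation.

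Write $[\varphi]_a$ for the $a$-th Bernstein coefficient of $I_k\varphi$. For affine $\varphi$, it equals $\varphi(\bar x_a)$.

**Lemma 1.** There is $D=D(n)\ge1$ such that the following hold on a $\kappa$-regular simplex of diameter $d$.

(a) $[\varphi]_a$ is a linear combination of nodal values whose weights have absolute sum at most $D^k$.

(b) $|[\nabla I_k\varphi]_a|\le\kappa D^k\operatorname{Lip}_\sigma(\varphi)$.

(c) If $R\ge D$ and $\varphi$ is holomorphic and bounded by $\bar m$ on the complex ball $|x-x_0|\le nRd$, then
$$|[\varphi]_a-\varphi(x_0)|\le \frac{D\bar m}{R},\qquad |[\nabla I_k\varphi-\nabla\varphi]_a|\le\frac{\kappa\bar m}{d}\Big(\frac DR\Big)^{k+1}.$$
The first estimate also holds for matrix-valued $\varphi$.

*Proof.* The Bernstein coefficients of a product of $k$ affine functions are averages of products of their vertex values. The Lagrange polynomial of the node $\bar x_b$ is $\prod_j\prod_{i<b_j}(k\lambda_j-i)/(i+1)$, so its coefficients have modulus at most $k^k/b!$. Summing over $b$ gives (a) with the constant $D_1=(n+1)\exp(1)$.

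The coefficients of the gradient of a polynomial with coefficients $c_b$ are convex combinations of vectors $k\sum_jc_{b'+\mathbf e_j}\nabla\lambda_j$, where $|b'|=k-1$. Since $|\nabla\lambda_j|\le\kappa/d$,
$$|[\nabla I_k\varphi]_a|\le k(n+1)\kappa d^{-1}D_1^k\sup_\sigma|\varphi|.$$
Applying this to $\varphi-\varphi(x_0)$ gives (b).

For (c), expand $\varphi$ in powers of $\lambda_1,\dots,\lambda_n$. There are at most $n^i$ monomials of degree $i$, and Cauchy's estimate bounds their coefficients by $\bar mR^{-i}$. A monomial of degree $i\le k$ has Bernstein coefficients in $[0,1]$ and is annihilated by $\nabla I_k-\nabla$. For a monomial of degree $i>k$, the two quantities in (c) are at most $D_1^k$ and $(n+2)i\kappa D_1^k/d$. Summing the resulting geometric bounds gives (c) for large enough $D$. ∎

### B. $\mathcal L_2$ Stability Analysis

Consider the system
$$\dot x=F(x,u):=f(x)+G(x)u\tag{1}$$
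with output $h(x)$. Throughout, $f,G,h$ are locally Lipschitz on $\mathbb R^n$ and $\mathcal C^2$ near the origin, with $f(0)=0$ and $h(0)=0$. Let $A$ and $H$ be the Jacobians of $f$ and $h$ at the origin, let $B=G(0)$, and write $z=(x,u)$.

Fix $L,\beta>0$ such that, on $\Omega_1\times U$, both $F$ and $h$ are $L$-Lipschitz in $x$ and
$$|F|\le L|z|,\qquad |F-Ax-Bu|\le\beta|x||z|,\qquad \big||h|^2-|Hx|^2\big|\le\beta|x|^3.\tag{2}$$

The following assumption is the usual one in CPA converse theorems [4]. It is in force throughout, except that Theorem 1 does not need it.

**Assumption 1.** The matrix $A$ is Hurwitz, and $\Omega$ lies in the region of attraction of the origin for $\dot x=f(x)$.

**Definition 2** (*Small-signal gain*). For $X\subset\mathbb R^n$, let $\alpha_*(X)$ be the infimum of all $\alpha\ge0$ for which $\int_0^T(|h(x)|^2-\alpha|u|^2)\,dt$ is bounded above, uniformly over $T$ and over trajectories of (1) with $x(t)\in X$ and $u(t)\in U$. Set $\alpha_*=\alpha_*(\Omega)$.

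Thus $\sqrt{\alpha_*}$ is the infimal $\gamma_1$ in $\|h(x)\|_{\mathcal L_2}\le\gamma_1\|u\|_{\mathcal L_2}+\gamma_2$, with one bias $\gamma_2$ for all these trajectories. The region is *invariant* if no trajectory with inputs in $U$ leaves it.

**Definition 3** (*Perturbed gain*). An *$\eta$-trajectory* consists of an absolutely continuous $x:[0,T]\to\Omega_\eta$ and a measurable $u:[0,T]\to U$ with $|\dot x-F(x,u)|\le\eta|z|$ almost everywhere. Let
$$\ell_\eta=|h(x)|^2+\eta|z|^2-\alpha|u|^2 .$$
Then $\alpha(\eta)$ is the infimum of all $\alpha\ge0$ for which $\int_0^T\ell_\eta\,dt$ is bounded above over all $\eta$-trajectories.

A $\mathcal C^1$ function $V$ is an *$\eta$-storage function* on a set if, on that set,
$$\nabla V^\top F(x,u)+\eta|\nabla V||z|+\ell_\eta\le0\qquad\forall u\in U.\tag{3}$$
Every $\eta$-trajectory in that set then satisfies $\int_0^T\ell_\eta\le V(x(0))-V(x(T))$.

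**Lemma 2** (*Bounded real lemma* [13]). If $A$ is Hurwitz and the linear system $(A,\mathbf B,\mathbf C,\mathbf D)$ has $\mathcal H_\infty$ norm less than one, then some symmetric $P$ satisfies $2x^\top P(Ax+\mathbf Bv)+|\mathbf Cx+\mathbf Dv|^2\le|v|^2$ for all $x,v$.

**Lemma 3.** For small $\eta$, every $\eta$-trajectory satisfies $\int|z|^2\le C+C\int|u|^2$. In particular, $\alpha(\eta)<\bar\alpha$ for a constant $\bar\alpha$.

*Proof.* On a fixed neighborhood of $\Omega$, the unforced flow satisfies $|\phi_t(x)|\le C\exp(-ct)|x|$. Choose $\tau$ so that $|\phi_\tau(x)|\le|x|/2$ there, and put $v=\dot x-f(x)$. Grönwall's inequality gives
$$|x(t+t')-\phi_{t'}(x(t))|\le C\|v\|_{\mathcal L_2(t,t+t')},\qquad 0\le t'\le\tau .$$
Summing over intervals of length $\tau$ yields $\int|x|^2\le C+C\int|v|^2$. Since $|v|\le C|u|+\eta|z|$, the claim follows for small $\eta$. ∎

## III. MAIN RESULTS

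This section states the optimization problem and shows that it bounds the gain from above. It then constructs a storage function with controlled size, and uses that function to bound the optimal value.

### A. LMI Error Bounds

For each simplex $\sigma$ outside the core, choose data $f_j,G_j,h_j$ and $e_\sigma$ such that, on $\sigma\times U$,
$$\Big|F(x,u)-\sum_j\lambda_j(f_j+G_ju)\Big|\le e_\sigma,\qquad\Big|h(x)-\sum_j\lambda_jh_j\Big|\le e_\sigma.\tag{4}$$
The vertex values with $e_\sigma=Ld_\sigma$ always qualify.

Fix $k\ge1$. The candidate storage function is $V=x^\top Px+W$, where $P$ is symmetric and $W$ is continuous, has degree at most $k$ on each simplex, and vanishes on the core. On each $\sigma$, the vectors $p_a=[\nabla V]_a$ are linear in $P$ and the nodal values of $W$.

**Theorem 1.** Consider the problem of minimizing $\alpha>0$ over $P$, $W$, and the auxiliary variables below, subject to $|P|\le l_0$ and
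$$\begin{bmatrix}PA+A^\top P+H^\top H&PB\\ *&-\alpha I\end{bmatrix}+\beta\rho(2l_0+1)I\preceq0,\tag{5a}$$
and, for every $\sigma$ outside the core, every vertex index $j$, and every $|a|=k$,
$$\begin{bmatrix}p_a^\top f_j+(|h_j|+e_\sigma)^2+l&*\\ \frac12(G_j^\top p_a-q)&-\alpha I\end{bmatrix}\preceq0,\qquad e_\sigma|p_a|+r\|q\|_1\le l.\tag{5b}$$
Each triple $(\sigma,j,a)$ has its own $l\in\mathbb R$ and $q\in\mathbb R^m$. Let $\alpha_{\mathcal T}$ be the infimum of this semidefinite program. Every feasible point satisfies
$$\int_0^T(|h(x)|^2-\alpha|u|^2)\,dt\le V(x(0))-V(x(T))$$
along all trajectories in $\Omega$ with inputs in $U$. Hence $\alpha_*\le\alpha_{\mathcal T}$.

The multiplier $q$ lets the program use the input bound. No sign constraint on $V$ is needed, because a constant can be added.

*Proof.* First, (5b) is solvable in $(l,q)$ exactly when $\Phi_{j,u}(p_a)\le0$ for all $u\in U$, where
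$$\Phi_{j,u}(p)=p^\top(f_j+G_ju)+e_\sigma|p|+(|h_j|+e_\sigma)^2-\alpha|u|^2.\tag{6}$$
In one direction, evaluate the quadratic form in (5b) at $(1,u)$ and use $q^\top u\le r\|q\|_1$. In the other, let $u^*$ maximize (6) over $U$ and set $q=G_j^\top p_a-2\alpha u^*$. Optimality gives $q^\top u^*=r\|q\|_1$. With the smallest admissible $l$, the Schur complement in (5b) is then $\Phi_{j,u^*}(p_a)$.

Multiply $\Phi_{j,u}(p_a)\le0$ by $\lambda_j\frac{k!}{a!}\lambda^a$ and sum over $j$ and $a$. By (4) and convexity,
$$\nabla V^\top F+|h|^2\le\alpha|u|^2\qquad\text{on }\sigma\times U.$$
On the core, the same inequality follows from (2) and (5a).

Along a trajectory, $V(x(t))$ is absolutely continuous. At almost every $t$, both it and $x(t)$ are differentiable. Some simplex contains $x(t_i)$ for a sequence $t_i\to t$ with $t_i\ne t$. The derivative of $V(x(t))$ can therefore be computed with that simplex's polynomial. Integration completes the proof. ∎

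### B. Robust Storage Functions

Definition 3 provides a bounded available storage [5], but no estimate of its size or regularity. This subsection obtains both.

**Lemma 4.** Let $\theta>0$ be small, and let $\Psi$ be bounded and lower semicontinuous on $\Omega_\theta$. Define
$$V_0(x)=\sup\Big\{\int_0^T\ell_\theta\,dt+\Psi(x(T))\Big\},$$
where the supremum is over $\theta$-trajectories from $x$ and $T\ge0$. If $|V_0|\le b$, then there is a $\theta/2$-storage function $V$ on $\Omega_{\theta/2}\setminus\{0\}$ with
$$|V|\le b,\qquad|\nabla V(x)|\le Cb/(\theta|x|).$$
If $V_0=x^\top P_0x$ on a ball about the origin, then $V=x^\top Px$ on the ball of half the radius, with $|P|\le2|P_0|$.

*Proof.* Write a $\theta$-trajectory as $\dot x=F+\theta|z|\omega(t)$, with $|\omega|\le1$. For fixed $u$ and $\omega$, the solution depends continuously on its initial state. Since $\Omega_\theta$ is open, $V_0$ is lower semicontinuous, and hence measurable. Concatenating trajectories gives $\int_0^T\ell_\theta\le V_0(x(0))-V_0(x(T))$.

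Let $\xi$ have a smooth radial density supported in the unit ball, and set
$$V(x)=\mathbb E\,V_0(x+c\theta|x|\xi).$$
Changing variables and differentiating the density gives smoothness away from the origin and the stated bounds. Averaging $x^\top P_0x$ adds $O(\theta^2)\operatorname{tr}(P_0)I$ to its matrix.

Let $(x,u)$ be a $\theta/2$-trajectory and put $x'=x+c\theta|x|\xi$. Then
$$|\dot x'-F(x',u)|\le\big(\tfrac12+Cc\big)\theta|z|,\qquad |h(x')|^2\ge|h(x)|^2-Cc\theta|z|^2 .$$
For small $c$, it follows that $(x',u)$ is a $\theta$-trajectory and that $\ell_\theta(x',u)\ge\ell_{\theta/2}(x,u)$. Averaging over $\xi$ gives $\int_0^T\ell_{\theta/2}\le V(x(0))-V(x(T))$. Take $u$ and $\omega$ constant and let $T\downarrow0$ to obtain (3) at level $\theta/2$. ∎

**Theorem 2.** There is $c_0>0$ with the following property. Let $\eta$ be small, let $\alpha(\eta)<\alpha\le\bar\alpha$, and put $M=\eta^{-3n-8}$. Then there is a $c_0\eta$-storage function $V=x^\top Px+W$ on $\Omega_{c_0\eta}$, where $W\in\mathcal C^1(\mathbb R^n)$ and
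$$|P|\le C/\eta,\qquad W=0\ \text{on }\mathbb B_{8\eta^4},\qquad|W|\le M,\qquad|\nabla W(x)|\le M|x|.$$

*Proof.* **Step 1: behavior near the origin.** Lemma 4 with $\Psi=0$ gives an $\eta/2$-storage function $V_1$ on $\Omega_{\eta/2}\setminus\{0\}$. For $0<|x|\le\rho_0:=c\eta$, the inputs $u=\pm(4L|x|/\eta)\mathbf e_1$ lie in $U$. Averaging (3) over these two inputs gives
$$(-L|x|+2L|x|)\,|\nabla V_1|\le16\bar\alpha L^2|x|^2/\eta^2.$$
Thus $|\nabla V_1|\le C|x|/\eta^2$. Subtract a constant from $V_1$, or one on each half-line if $n=1$. Then $V_1$ extends to a $\mathcal C^1$ $\eta/2$-storage function on $\Omega_{\eta/2}$, with
$$|V_1(x)|\le C|x|^2/\eta^2\qquad\text{on }\mathbb B_{\rho_0}.\tag{7}$$

**Step 2: a polynomial bound on the bias.** This step shows that every $\eta/4$-trajectory satisfies
$$\int_0^T\ell_{\eta/4}\,dt\le b_1:=C\eta^{-3n}.\tag{8}$$
Choose $\tau=c\eta$ so that such a trajectory moves at most $\rho_0/2$ in time $\tau$. Partition $\Omega_{\eta/4}$ into at most $C\eta^{-3n}$ cells. One cell is $\mathbb B_{\rho_0}$, and the others have diameter at most $\eta\rho_0/(8(\tau^{-1}+L+1))$.

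Suppose $x(t_1)$ and $x(t_2)$ share a cell, with $t_1\le t_2$. The claim is that $\int_{t_1}^{t_2}\ell_{\eta/4}\le C$. This is immediate if $t_2-t_1\le\tau$, and it follows from (7) if the cell is $\mathbb B_{\rho_0}$. Otherwise, put $e=x(t_2)-x(t_1)$ and
$$x'(t)=x(t)+\big(1-(t-t_1)/\tau\big)e,\qquad t_1\le t\le t_1+\tau.$$
On this interval $|z|\ge\rho_0/2$, so
$$|\dot x'-F(x',u)|\le\tfrac\eta4|z|+(\tau^{-1}+L)|e|\le\tfrac\eta2|(x',u)|.$$
Thus $x'$ is an $\eta/2$-trajectory from $x(t_2)$ to $x(t_1+\tau)$. Applying the storage inequality to $x$ and then to $x'$ gives
$$\int_{t_1+\tau}^{t_2}\ell_{\eta/4}\le V_1(x(t_1+\tau))-V_1(x(t_2))\le C\tau,$$
which proves the claim.

Now start at time zero, move to the last integer time at which the trajectory is in the current cell, advance one unit of time (or to $T$), and repeat. Each round contributes at most $C$, and no cell is used twice. This proves (8).

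**Step 3: a local quadratic storage function.** By (2), small sinusoidal solutions of $\dot x=Ax+Bu$ are $\eta/2$-trajectories on which $|Hx|^2\le|h|^2+\frac\eta4|z|^2$. Integrating the inequality for $V_1$ over a period gives
$$|H(i\omega I-A)^{-1}B|^2\le\alpha-\eta/4\qquad\forall\omega\in\mathbb R.$$
Let $\theta\le\eta/4$ be a sufficiently small fixed multiple of $\eta$. For $\hat x=(i\omega I-A)^{-1}(B\hat u+\hat w)$, Young's inequality gives
$$\begin{aligned}|H\hat x|^2+6\theta(|\hat x|^2+|\hat u|^2)&\le(\alpha-\tfrac\eta4+C\theta)|\hat u|^2+(C+\tfrac1{2\theta})|\hat w|^2\\&\le(\alpha-\tfrac\eta8)|\hat u|^2+\tfrac3{4\theta}|\hat w|^2 .\end{aligned}$$
Lemma 2, with input $(\sqrt\alpha\,u,w/\sqrt\theta)$, provides a symmetric $P_0$ such that
$$2x^\top P_0(Ax+Bu+w)+|Hx|^2+6\theta|z|^2\le\alpha|u|^2+|w|^2/\theta.\tag{9}$$
Taking $x$ to be an eigenvector of $P_0$, $u=0$, and $w=\theta P_0x$ shows that $|P_0|\le2|A|/\theta$.

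For $|x|<\theta/\beta$, apply (9) with $w=F-Ax-Bu+w'$, where $|w'|\le\theta|z|$ is arbitrary. Then $|w|\le2\theta|z|$, and (2) shows that $Q=x^\top P_0x$ is a $\theta$-storage function on $\mathbb B_{\theta/\beta}$.

**Step 4: joining the two functions.** Define $V_0$ as in Lemma 4, with $\Psi=Q$ on $\mathbb B_{\eta^3}$ and $\Psi=-b_1-1$ elsewhere. On that ball $|Q|\le C\eta^5\le1$, so $\Psi$ is lower semicontinuous. By (8), $|V_0|\le b_1+1$.

Moreover, $V_0=Q$ on $\mathbb B_{\eta^3}$. The choice $T=0$ gives $V_0\ge Q$. For the reverse inequality, consider a $\theta$-trajectory starting in this ball.

- If it ends outside $\mathbb B_{\eta^3}$, its value is at most $-1\le Q(x(0))$, by (8).
- If it ends inside and never leaves $\mathbb B_{\theta/\beta}$, its value is at most $Q(x(0))$, by Step 3.
- If it ends inside and leaves $\mathbb B_{\theta/\beta}$, then $\frac{d}{dt}|x|^2\le C|z|^2$ implies $\int|z|^2\ge c\eta^2$. By (7),
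$$\int\ell_\theta\le\int\ell_{\eta/2}-\frac\eta4\int|z|^2\le C\eta^4-c\eta^3\le Q(x(0))-Q(x(T)).$$

Lemma 4 now gives a $\theta/2$-storage function $V_2$ that equals $x^\top Px$ on $\mathbb B_{\eta^3/2}$, with $|P|\le C/\eta$. Inequality (3) extends to the origin by continuity. Outside this ball, $|V_2|\le C\eta^{-3n}$ and $|\nabla V_2|\le C\eta^{-3n-7}|x|$.

Choose a smooth cutoff that equals one on $\Omega_{\theta/4}$, is supported in $\Omega_{\theta/2}$, and has gradient $O(1/\eta)$. Let $W$ be its product with $V_2-x^\top Px$. The theorem holds with $c_0\eta=\theta/4$. ∎

### C. $\mathcal L_2$-gain Analysis

The next theorem is the main result. It states that the program loses no more than a relative model error of size $\eta$ would.

**Theorem 3.** For each $\kappa$ there are $c_*,\eta_0>0$ with the following property. Let $0<\eta\le\eta_0$, $\Lambda=\log(1/\eta)$, $\nu=3n+20$, and $1\le k\le\Lambda$. Suppose that $\rho\le\eta^4$ and that every simplex outside the core is $\kappa$-regular, with
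$$d_\sigma\le c_*\frac{\eta^{1+\nu/k}}{\Lambda}\,s_\sigma,\qquad e_\sigma\le c_*\eta\, s_\sigma.\tag{10}$$
Then (5) is feasible and
$$\alpha_*\le\alpha_{\mathcal T}\le\alpha(\eta).$$

The proof smooths the function of Theorem 2 with a Gaussian and interpolates it. Each resulting $p_a$ is, up to small errors, an average of nearby gradients of that function. The convex constraint (6) is preserved by this averaging.

*Proof.* Fix $\alpha\in(\alpha(\eta),\bar\alpha]$, and take $V,P,W,M$ from Theorem 2. It suffices to find a feasible point with this $\alpha$. The small constants $c_1\ge c_2\ge c_3\ge c_*$ are chosen in that order, and $\eta_0$ is chosen last.

**Step 1: the candidate.** Let $\varepsilon=c_2\eta/\sqrt\Lambda$ and let $\xi$ be a standard Gaussian vector. Define
$$\varphi^\varepsilon(x)=\mathbb E\,\varphi(x+\varepsilon|x|\xi)=\int K(x,y)\varphi(y)\,dy,$$
where
$$K(x,y)=(2\pi\varepsilon^2x^\top x)^{-n/2}\exp\Big(-\frac{(y-x)^\top(y-x)}{2\varepsilon^2x^\top x}\Big).$$
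For $x\neq0$, differentiating the expectation gives
$$\nabla V^\varepsilon(x)=\int\big(K(x,y)I+N(x,y)\big)\nabla V(y)\,dy,\qquad N=K\,\frac{x(y-x)^\top}{x^\top x}.\tag{11}$$
Also,
$$V^\varepsilon=x^\top Px+\varepsilon^2\operatorname{tr}(P)|x|^2+W^\varepsilon.\tag{12}$$
The following tail bound will be used twice:
$$\mathbb E\big[(1+|\xi|)^2\,\mathbf 1_{|\xi|\ge t}\big]\le C\exp(-t^2/4).\tag{13}$$

Let $\chi(x)=\min\{1,\max\{0,\eta^{-4}|x|-1\}\}$. The candidate is
$$x^\top Px+I_k(\chi W^\varepsilon),$$
whose second term vanishes on the core.

In (3), replace $z$ by $tz$, divide by $t^2$, and let $t\downarrow0$. This shows that the first matrix in (5a) is at most $-c_0\eta I$. Since $\beta\rho(2|P|+1)\le C\eta^3$, (5a) holds with $l_0=|P|$.

Now fix $\sigma$ outside the core. Put $s=|x_0|$, $d=d_\sigma$, and $Y=\{y:|y-x_0|\le c_1\eta s\}$. Then $\sigma\subset Y\subset\Omega_{c_0\eta}$. Steps 2 and 3 show that the candidate's gradient coefficients have the form
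$$p_a=\int_Y\psi(y)\,d\mu(y)+g,\qquad|\psi-\nabla V|\le Cc_1\eta|\nabla V|,\qquad|g|\le C\eta s/\Lambda.\tag{14}$$
Here $\mu$ is a probability measure, and $C$ does not depend on $c_1,c_2,c_3$.

**Step 2: simplexes with $s_\sigma<2\eta^4$.** Such a simplex lies in $\mathbb B_{4\eta^4}$. On that ball, only $|\xi|\ge1/\varepsilon$ contributes to $W^\varepsilon$. By (13), the Lipschitz constant of $\chi W^\varepsilon$ there is at most $CM\eta^{-4}\exp(-1/(4\varepsilon^2))$, which decays faster than any power of $\eta$.

Either $\chi$ vanishes on $\sigma$, or $s\ge\eta^4/2$. Since $D^k\le\eta^{-\log D}$, Lemma 1(b) gives $|p_a-2P\bar x_a|\le\eta^2s$ in both cases. As $2P\bar x_a=\nabla V(\bar x_a)$, (14) holds with a point mass at $\bar x_a$.

**Step 3: simplexes with $s_\sigma\ge2\eta^4$.** Here $\chi=1$ on $\sigma$. The kernels $K$ and $N$ are holomorphic in $x=x_0+\zeta$ on the complex ball $|\zeta|\le c_3\eta s/\Lambda$. With $v=y-x_0$, the exponent of $K$ differs from its value at $\zeta=0$ by at most
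$$C\,\frac{|v||\zeta|+|\zeta|^2+|v|^2|\zeta|/s}{\varepsilon^2s^2}.\tag{15}$$
The prefactor changes by a factor $1+O(\eta)$.

Because $|\zeta|\le\varepsilon s$, (15) gives
$$|K(x,y)|\le C(\varepsilon s)^{-n}\exp\big(-|v|^2/(4\varepsilon^2s^2)\big)\qquad\forall y\in\mathbb R^n.$$
Hence $W^\varepsilon$ is holomorphic and bounded by $CM$ on the complex ball. For $y\in Y$, (15) is at most $Cc_3/c_2^2$, which is at most one for small $c_3$. Therefore
$$|K(x,y)|\le3K(x_0,y),\qquad|N(x,y)|\le Cc_1\eta K(x_0,y)\qquad(y\in Y).\tag{16}$$

Apply Lemma 1(c) with $R=c_3\eta s/(n\Lambda d)$. If $c_*\le c_3/(6nD)$, then (10) gives $R\ge6D\eta^{-\nu/k}$. Since $s\ge\eta^4$,
$$|[\nabla I_kW^\varepsilon-\nabla W^\varepsilon]_a|\le\frac{CM\Lambda\eta^{\nu-1}}{c_3s}=\frac{C\Lambda\eta^{11}}{c_3s}\le\eta^2s.$$
Together with (12) and $\varepsilon^2|P|\le C\eta/\Lambda$, this yields
$$|p_a-[\nabla V^\varepsilon]_a|\le C\eta s/\Lambda.\tag{17}$$

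Write $K_a(y)=[K(\cdot,y)]_a$ and $N_a(y)=[N(\cdot,y)]_a$. By (16), Lemma 1(c), and $R\ge6D$,
$$K_a(y)\ge\tfrac12K(x_0,y)>0,\qquad|N_a(y)|\le Cc_1\eta K_a(y)\qquad(y\in Y).\tag{18}$$

It remains to discard the complement of $Y$. If $x\in\sigma$ and $x+\varepsilon|x|\xi\notin Y$, then $|\xi|\ge t:=c_1\sqrt\Lambda/(4c_2)$. Choose $c_2/c_1$, depending only on $n$, so small that $D^kM\exp(-t^2/4)\le\eta^3$. Use (11), (13), Lemma 1(a), and $|\nabla V(y)|\le2M|y|$ to obtain
$$\int_YK_a\,dy=1+O(\eta^3/M),\qquad[\nabla V^\varepsilon]_a=\int_Y(K_aI+N_a)\nabla V\,dy+O(\eta^3s).$$
Set $d\mu=K_a\,dy/\int_YK_a$ and $\psi=(I+N_a/K_a)\nabla V$. Then (17) and (18) give (14).

**Step 4: the vertex constraints.** Let $y\in Y$, $u\in U$, and $z=(y,u)$, so that $|z|\ge s/2$. By (4) at $x_j$, (10), and Lipschitz continuity,
$$|f_j+G_ju-F(y,u)|+|h_j-h(y)|+e_\sigma\le Cc_1\eta|z|.$$
Substituting this and (14) into (6) gives
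$$\begin{aligned}\Phi_{j,u}(\psi(y)+g)\le{}&\nabla V(y)^\top F(y,u)+|h(y)|^2-\alpha|u|^2\\&+Cc_1\eta|\nabla V(y)||z|+C(c_1+\Lambda^{-1})\eta|z|^2.\end{aligned}$$
Choose $c_1$ and $\eta_0$ so that $C(c_1+\Lambda^{-1})\le c_0$. The right side is then nonpositive, because $V$ is a $c_0\eta$-storage function. Since $\Phi_{j,u}$ is convex, Jensen's inequality gives $\Phi_{j,u}(p_a)\le0$. Thus (5b) is feasible. ∎

The next theorem identifies the limit of $\alpha(\eta)$ and gives two conditions for a linear rate. The second involves only the dynamics.

**Theorem 4.**

(a) As $\eta\downarrow0$, $\alpha(\eta)\to\inf_{s>0}\alpha_*(\Omega_s)$. If $\Omega$ is invariant, this limit is $\alpha_*$.

(b) Suppose a $\mathcal C^1$ function $V$ satisfies $|\nabla V|\le C|x|$ and $\nabla V^\top F+|h|^2\le\alpha_*|u|^2$ for $x$ in a neighborhood of $\Omega$ and $u\in U$. Then $\alpha(\eta)=\alpha_*+O(\eta)$.

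(c) Suppose $\Omega$ is convex, and that some $S\succ0$ and some matrix $\Gamma$ satisfy
$$e^\top S\big(F(x+e,u+\Gamma e)-F(x,u)\big)\le-c|e|^2\tag{19}$$
for all $x\in\Omega$, $u\in U$, and all $e$ in a fixed neighborhood of zero. Then, for almost every $\varrho\in(0,1)$, the problem with region $\varrho\Omega$ and input set $\varrho U$ satisfies $\alpha(\eta)=\alpha_*+O(\eta)$.

Condition (19) holds for $\dot x=A_0x+B(\varphi(x)+u)$ whenever $(A_0,B)$ is stabilizable and $\varphi$ is locally Lipschitz. To see this, take $S\succ0$ with $A_0^\top S+SA_0-SBB^\top S=-I$, and let $\Gamma$ be a large negative multiple of $B^\top S$.

*Proof.* (a) By definition, $\alpha(\eta)\ge\alpha_*(\Omega_\eta)\ge\alpha_*$. For the upper bound, let $X=\Omega_s$ with $s$ small, or let $X=\Omega$ in the invariant case. Fix $\alpha>\alpha_*(X)$. By Lemma 3, there are $\theta,b>0$ such that every trajectory of (1) in $X$ with inputs in $U$ satisfies
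$$\int(|h|^2+2\theta|z|^2-\alpha|u|^2)\le b.\tag{20}$$

Set $E=(b+1)/\theta$. Cut an $\eta$-trajectory into pieces with $\int|z|^2=E$ and one final piece with $\int|z|^2\le E$. On each piece, let $x'$ solve (1) with the same input, starting from a point of $\Omega$ nearest to the piece's initial state. Put $e=x'-x$, so that $|e|\le\eta$ initially.

Smoothness near the origin and Lipschitz continuity elsewhere give
$$|F(x+e,u)-F(x,u)-Ae|\le C(|z|+|e|)|e|.$$
Let $A^\top S_0+S_0A=-I$. As long as $|e|$ is below a fixed constant,
$$\tfrac d{dt}e^\top S_0e\le-\tfrac12|e|^2+C|z|^2(|e|^2+\eta^2).$$
Grönwall's inequality gives $\sup|e|^2+\int|e|^2\le C_E\eta^2$, whatever the duration of the piece. For small $\eta$, this estimate therefore holds on the whole piece, and $x'$ stays in $X$.

Apply (20) to $x'$ and use the Cauchy-Schwarz inequality. For small $\eta\le\theta$, each piece satisfies
$$\int\ell_\eta\le b+1-\theta\int|z|^2.$$
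The complete pieces contribute at most zero, and the last contributes at most $b+1$. Hence $\alpha(\eta)\le\alpha$.

(b) Differentiating $V$ along an $\eta$-trajectory gives
$$\int\ell_\eta\le C+C\eta\int|z|^2-(\alpha-\alpha_*)\int|u|^2.$$
By Lemma 3, this is bounded when $\alpha\ge\alpha_*+C\eta$.

(c) Let $\mathsf a(\varrho)$ be the value of $\alpha_*$ for $(\varrho\Omega,\varrho U)$. It is finite and nondecreasing on $(0,1)$. Given an $\eta$-trajectory of that problem, solve (1) with $x'(0)=x(0)$ and input $u'=u+\Gamma e$, where $e=x'-x$. By (19),
$$\tfrac d{dt}e^\top Se\le-c|e|^2+C\eta^2|z|^2.$$
Thus $\sup|e|\le C\eta$ and $\int|e|^2\le C\eta^2\int|z|^2$.

By convexity, $(x',u')$ takes values in $(\varrho+C\eta)(\Omega\times U)$. For $\alpha$ in a bounded range, the integrals of $|h|^2-\alpha|u|^2$ along the two trajectories differ by at most $C\eta\int|z|^2$. Lemma 3 gives
$$\alpha(\eta)\le\mathsf a(\varrho+C\eta)+C\eta .$$
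A monotone function is differentiable almost everywhere, which proves the claim. ∎

**Corollary 1.**

(a) Let $\Omega$ be invariant. Fix $\kappa$ and any degree $k\ge1$, and use the vertex values in (4) with $e_\sigma=Ld_\sigma$. Then $\alpha_{\mathcal T}\to\alpha_*$ along any sequence of $\kappa$-regular triangulations for which $\rho\to0$ and $\max d_\sigma/s_\sigma\to0$ outside the core.

(b) The bounds $\alpha_*\le\alpha_{\mathcal T}\le\alpha(\eta)$ are achieved by a program with $O(\eta^{-n}\log^{2n+1}(1/\eta))$ variables and LMIs of fixed dimension.

(c) If $f,G,h$ are $\mathcal C^2$ near $\Omega$, with known bounds on their second derivatives, this program can be built from their values and first derivatives at $O(\eta^{-n/2})$ points.

*Proof.* Part (a) follows from Theorems 3 and 4(a).

For (b), take $k=\lfloor\Lambda\rfloor$, so that $\eta^{\nu/k}\ge\exp(-2\nu)$, and put $\delta=c\eta/\Lambda$. Bisect the simplexes of a fixed triangulation until $d_\sigma\le\delta\max\{s_\sigma,\eta^4\}$. Starting from a suitably labeled triangulation, bisection preserves uniform regularity, and keeping the mesh conforming multiplies the total number of bisections by at most a constant [14].

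There are $O(\Lambda)$ generations. In each, a volume count shows that $O(\delta^{-n})$ simplexes violate the size condition. Let the core consist of the simplexes contained in $\{|x|\le\eta^4\}$. Then (10) holds with $e_\sigma=Ld_\sigma$. Each of the $O(\eta^{-n}\Lambda^{n+1})$ simplexes carries $O(\Lambda^n)$ variables and constraints.

For (c), compute the vertex data from first-order Taylor expansions. Expand about the origin when $|x|\le c\eta$. Elsewhere, expand about the nearest point of a net with spacing $c\sqrt{\eta|x|}$. For small $c$, adding the remainders to $e_\sigma$ preserves (10). The shell $|x|\asymp2^{-i}$ needs $O((2^{-i}/\eta)^{n/2})$ points, and these counts sum to $O(\eta^{-n/2})$. ∎

The exponents in Corollary 1 are matched by the standard hidden-bump argument of information-based complexity [15].

**Theorem 5.** Let $\Omega=U=[-1,1]^n$ and $i\in\{1,2\}$. Consider the systems $\dot x=-x+u$ whose output $h$ is smooth, equals $x$ on $\mathbb B_{1/8}$, and is such that the $i$-th derivative of $h(x)-x$ is bounded by one. Suppose a deterministic method returns an upper bound on $\alpha_*$ for every such system, after evaluating $h$ and any of its derivatives at $\mathsf N\ge1$ adaptively chosen points. For $h(x)=x$, its error is at least $c\,\mathsf N^{-i/n}$.

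*Proof.* For $h(x)=x$, the storage function $|x|^2$ and the constant trajectories $x=u$ show that $\alpha_*=1$. Some open cube in $[\frac14,\frac12]^n$, with center $\bar x$ and side $t\ge c\,\mathsf N^{-1/n}$, contains no evaluation point.

Add to $h$ a smooth bump that is supported in this cube and has value $ct^i\bar x/|\bar x|$ at $\bar x$. For small $c$, the new system belongs to the class, and the method returns the same number for it. The constant trajectory $x=u=\bar x$ shows that its squared gain is at least $1+ct^i$. ∎

Theorem 4(b) applies to the system with $h(x)=x$, so the program's error for it is $O(\eta)$. Any method of the kind in Theorem 5 needs $c\eta^{-n}$ evaluations to reach that accuracy when only a Lipschitz bound is known. It needs $c\eta^{-n/2}$ when a second-derivative bound is known.

## IV. EXAMPLE

The systems studied in [1] are
$$\dot x_1=x_2,\qquad\dot x_2=-\sin x_1-x_2+g_0(x)u,\qquad h(x)=x_2.$$
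Let $\Omega$ satisfy Assumption 1, use the triangulations of Corollary 1(b), and put $V=2(1-\cos x_1)+x_2^2$. This function serves only to identify the exact gain. The program does not use it.

### A. Pendulum

For $g_0=1$,
$$\dot V+x_2^2-u^2=-(x_2-u)^2\le0.$$
The linearization has gain one at unit frequency, so small sinusoidal inputs show that $\alpha_*=1$. Theorems 3 and 4(b) give $1\le\sqrt{\alpha_{\mathcal T}}\le1+O(\eta)$. The bound reported in [1] is $2.61$, and the program used there cannot return less than $\sqrt3$.

### B. Pendulum with State-Dependent Input Gain

For $g_0=x_2$ and $r<1$, $\dot V\le-2(1-r)x_2^2$. The output energy is therefore bounded by a constant, and $\alpha_*=0$. Theorem 4(b), applied to $V/(2(1-r))$, gives $\alpha_{\mathcal T}=O(\eta)$. The bound reported in [1] is $0.77$ with $r=0.2554$, and the program used there cannot return less than $1/2$.

## V. DISCUSSION

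This work gave a convex program for the small-signal $\mathcal L_2$-gain that is asymptotically exact on invariant regions, with an explicit bound on its conservatism and on its size. The guarantee requires exponential stability and a region inside the region of attraction. It makes no assumption about storage functions.

The results are analytical, and no numerical experiments were run. The constants were not optimized, so (10) is not a practical meshing rule. For a region that is not invariant, the general guarantee is relative to the gain on arbitrarily small neighborhoods of it. For $\mathcal C^2$ systems, the number of model evaluations has the optimal order, but it remains open whether the program itself can be reduced to size near $\eta^{-n/2}$.
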